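# A Square-Root Iteration Lower Bound for Interior-Point Methods on Gaussian Rank-One Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the square root of the rank in interior-point complexity bounds is attained on a standard family of random semidefinite programs: recovery of an $r\times r$ rank-one matrix from $m$ Gaussian measurements by trace minimization. We consider infeasible-interior-point methods that start from a fixed multiple of the identity, stay in the wide neighborhood, and obey the usual safeguards on the gap. They use the NT, xs or sx direction, a common primal-dual step length, and centering parameters bounded away from zero. For $Cr\le m\le cr^{3/2}$, with probability at least $1-\exp(-r)$, every such method needs $\Omega(r^{3/2}/m)$ iterations to bring the objective below twice its optimal value. When $m$ is proportional to $r$ this is $\Omega(\sqrt r)$. We also exhibit one halving of the gap that takes $\Theta(r^{3/2}/m)$ line segments in the feasible narrow neighborhood, however the segments are chosen.

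## 1 Introduction

The iteration bounds for primal-dual interior-point methods (IPMs) over a symmetric cone grow as a power of its rank $r$. For feasible methods with the Nesterov-Todd (NT) direction, Schmieta and Alizadeh [13] prove $O(\sqrt r\ln(1/\epsilon))$ in the narrow neighborhood and $O(r\ln(1/\epsilon))$ in the wide one. For infeasible starts in the wide neighborhood, Rangarajan [11] proves $O(r^2\ln(1/\epsilon))$ for the NT direction and $O(r^{2.5}\ln(1/\epsilon))$ for the xs and sx directions. Observed iteration counts grow much more slowly. This raises the question of whether a power of $r$ is needed only on specially built instances.

Earlier work is consistent with that view. Mizuno, Todd and Ye [10] argued heuristically that on random linear programs the dimension factor should drop to a fourth root in the narrow neighborhood, and to a logarithm in the wide one. The rigorous probabilistic analyses of Ye [16] and Anstreicher et al. [4] bound the accuracy needed for termination and keep the worst-case rate of progress. For random semidefinite programs, Amelunxen and Bürgisser [3] determine the distribution of the rank of the solution.

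The lower bounds that we know of all come from constructed linear programs. Todd and Ye [14] obtain a cube root for long-step methods. Deza, Nematollahi and Terlaky [7] come within logarithmic factors of a square root, using many redundant constraints to press the central path against the boundary. Allamigeon et al. [1] obtain exponential bounds with very large coefficients. The underlying relation between iteration counts and the shape of the path is studied in [2] and, for symmetric cones, in [9].

Here we show that the square root occurs on typical instances of a well-studied problem. The problem is to minimize the trace of a positive semidefinite matrix subject to $m$ Gaussian measurements of a rank-one matrix [6, 12]. It has a unique primal solution and bounded optimal solutions, and a gradient-type method recovers the matrix at a linear rate that does not depend on $r$ [8]. For $Cr\le m\le cr^{3/2}$ we prove two results, each with high probability.

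* The algorithm of [11], started at a fixed multiple of the identity and run with a common primal-dual step length, needs $\Omega(r^{3/2}/m)$ iterations (Theorem 3.3). This holds for all three directions, every rule for that step length, and all centering parameters bounded away from zero. For $m$ proportional to $r$, the short-step method matches the bound up to a logarithm.
* For one particular halving of the gap, the least number of segments of a polygonal path in the feasible narrow neighborhood is $\Theta(r^{3/2}/m)$ (Theorem 3.4). This covers the predictor-corrector method of [10].

To our knowledge these are the first lower bounds for IPMs that are polynomial in the dimension and hold in a standard random model. They are asymptotic, and we do not optimize the constants.

The mechanism is as follows. When the gap falls to order $m/r$, the primal iterate develops a single eigenvalue of order one, while all its other eigenvalues have order $m/r^2$. One step can turn the leading eigenvector of such a matrix by only $O(\sqrt m/r)$. The random measurements force it to turn by order $\sqrt{r/m}$. The many small eigenvalues thus play the part of the redundant constraints in [7]. The main difficulty is that membership of the wide neighborhood says too little about this eigenvector, so we must follow the errors of the Newton steps to second order.

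Section 2 collects the properties of a Gaussian subspace that we use. Section 3 describes the algorithm and proves the two theorems, and Section 4 concludes. Two lemmas are proved in the appendix.

## 2 Gaussian Subspaces of Symmetric Matrices

Let $\mathcal J$ be the Euclidean Jordan algebra of real symmetric $r\times r$ matrices. It has product $x\bullet y=(xy+yx)/2$, identity $e$, inner product $\langle x,y\rangle=\operatorname{Trace}(xy)$ and dimension $n=r(r+1)/2$. We write $L(x)y=x\bullet y$. The spectral, Frobenius and trace norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The Lyapunov lemma [11, Lemma 2.12] states that for $x\succ0$ the operator $L(x)^{-1}$ preserves positive semidefiniteness. Its proof gives

$$L(x)^{-1}h=2\int_0^\infty \exp(-\tau x)\,h\,\exp(-\tau x)\,d\tau. \tag{2.1}$$

Let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $\mathcal J$. Let $W$ be their span and $P$ the orthogonal projector onto $W$. Fix a unit vector $v\in\mathbb R^r$ and put

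$$x^*=vv^T,\qquad p=\frac mn,\qquad \eta=\sqrt{\frac rm},\qquad T=\frac{r^{3/2}}m,\qquad R=\frac1pP,\qquad Y_*=Rx^*.$$

We also use the rescaled inner product and norm

$$(h,h')=p\langle h,h'\rangle,\qquad |h|=\sqrt p\,\|h\|_F .$$

Thus $(Y,Rh)=\langle Y,h\rangle$ for $Y\in W$.

Throughout, we assume that

$$r/\varepsilon^2\le m\le\varepsilon r^{3/2} \tag{2.2}$$

for a small constant $\varepsilon>0$. This implies

$$\eta\le\varepsilon,\qquad \varepsilon T\ge1,\qquad r^{-1/2}\le\sqrt p\le \varepsilon T\sqrt p\le 2\varepsilon\eta,\qquad \sqrt{pr}\le2/\eta. \tag{2.3}$$

The letter $C$ and the symbol $O(\cdot)$ stand for constants that may depend on the algorithm parameters $\gamma,\underline\sigma,\rho$ of Section 3. They never depend on $\varepsilon$, $r$, $m$ or the iteration number, and $\varepsilon$ is chosen last. For matrices, $O(\cdot)$ refers to $|\cdot|$ unless another norm is named.

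**Lemma 2.1** *With probability at least $1-\exp(-r)$ the following hold.*

*(a) $\|Rh-h\|_2\le C\eta\|h\|_1$ for all $h\in\mathcal J$. Also $1/2\le|Y_*|\le2$.*

*(b) Every $Y\in W$ satisfies $\|Y\|_2\le2|Y|$. Setting some eigenvalues of $Y$ to zero gives a matrix $Y^\flat$ with $\|Y^\flat\|_2\le C\eta|Y|$ and $\|Y-Y^\flat\|_F\le C|Y|$.*

*(c) For all $Y,Y'\in W$, we have $|Y\bullet Y'|\le C\eta|Y||Y'|$ and $|P(Y\bullet Y')|\le C\sqrt p\,|Y||Y'|$.*

*(d) $\|Pe\|_2\le C\sqrt p$, and hence $|Pe|\le C\varepsilon$.*

*(e) $\|(e-vv^T)Y_*v\|\ge\eta/C$.*

The proof is in the appendix. From now on we assume (a)–(e), and the rest of the argument is deterministic.

## 3 Algorithm and Analysis

### 3.1 Problem background

Let $Ax=(\langle g_i,x\rangle)_{i\le m}$ and $b=Ax^*$.

**Primal and Dual**

$$(P)\quad\min\{\operatorname{Trace}(x): Ax=b,\ x\succeq0\},\qquad\quad (D)\quad\max\{b^Ty: A^*y+s=e,\ s\succeq0\}.$$

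The linear constraints read $Px=Px^*$ and $s\in e+W$, so we suppress $y$. We first check that the problem is well posed.

**Lemma 3.1** *Both problems are strictly feasible. The unique solution of $(P)$ is $x^*$, with value $1$, and $(D)$ has a solution with $\|s^*\|_2\le2$.*

**Proof.** The matrices $x=e+P(x^*-e)$ and $s=e$ are feasible, and they are positive definite by (a) and (d). Let $Ph=0$ and $h\ne0$. By (a), $\|h\|_2\le C\eta\|h\|_1$. If $h'$ is the compression of $h$ to $v^\perp$, then

$$\|x^*+h\|_1\ge1+v^Thv+\|h'\|_1\ge1+\|h\|_1-5\|h\|_2>1.$$

So $x^*$ uniquely minimizes the trace norm on $\{Ax=b\}$. By duality some $Y\in W$ has $\|Y\|_2\le1$ and $\langle Y,x^*\rangle=1$. Take $s^*=e-Y$. □

For $x,s\succ0$, put $\mu=\langle s,x\rangle/r$ and $z=s^{1/2}xs^{1/2}$. We call $\langle s,x\rangle$ the gap. Fix $\gamma\in(0,1)$. The wide neighborhood $\mathcal N_{-\infty}(\gamma)$ consists of the pairs $x,s\succ0$, feasible or not, with $z\succeq(1-\gamma)\mu e$. The narrow neighborhood $\mathcal N_F(\gamma)$ consists of the strictly feasible pairs with $\|z-\mu e\|_F\le\gamma\mu$.

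The scaled Newton equations of [11, 13] can be written in the following unscaled form.

**Newton Equations**

$$P(x+\triangle x)=Px^*,\qquad s+\triangle s\in e+W,\qquad \triangle x+G_{x,s}\triangle s=\sigma\mu s^{-1}-x. \tag{3.1}$$

Here $G_{x,s}h=s^{-1/2}M_z(s^{-1/2}hs^{-1/2})s^{-1/2}$, where

$$M_zh=z^{1/2}hz^{1/2}\ \ (\text{NT}),\qquad M_zh=z\bullet h\ \ (\text{sx}),\qquad M_zh=L(z^{-1})^{-1}h\ \ (\text{xs}).$$

In an eigenbasis of $z$, these operators multiply $h_{ij}$ by the geometric, arithmetic and harmonic mean of $\lambda_i(z)$ and $\lambda_j(z)$. Hence $G_{x,s}$ is self-adjoint, $G_{x,s}s=x$, and $\langle h,M_zh\rangle\ge\lambda_{\min}(z)\|h\|_F^2$. Note that $M_z=G_{z,e}$.

**Lemma 3.2** *Let $x,s,x',s'$ have spectra in $[1/C,C]$, and let $\|\cdot\|$ be the spectral or the Frobenius norm. Then*

$$\|G_{x,s}h\|\le C\|h\|,\qquad \|(G_{x,s}-G_{x',s'})h\|\le C(\|x-x'\|+\|s-s'\|)\|h\|_2.$$

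*If $\|u\|_2,\|w\|_2\le\delta\le1/2$, then $\|G_{e+u,e-w}h-h-(u+w)\bullet h\|_2\le C\delta^2\|h\|_2$.*

**Proof.** Products, inverses and square roots are Lipschitz in both norms on such matrices. For square roots this follows from

$$x^{1/2}-x'^{1/2}=\int_0^\infty\exp(-\tau x^{1/2})(x-x')\exp(-\tau x'^{1/2})\,d\tau.$$

By (2.1), $L(x)^{-1}$ is bounded in both norms. Also $L(x)^{-1}-L(x')^{-1}=L(x)^{-1}L(x'-x)L(x')^{-1}$. These facts give the first two bounds.

For the last bound, expand to first order in the spectral norm. We get $z=e+u-w$ and $M_zh=h+(u-w)\bullet h$ for each direction. Each of the two conjugations by $s^{-1/2}$ adds $w\bullet h$. □

### 3.2 The algorithm and the lower bounds

Fix $\underline\sigma\in(0,1)$ and $\rho\ge1$.

**Algorithm IIPM with a common step length:**

1. Set $x_0=s_0=\rho e$, $\phi_0=1$ and $k=0$.
2. Choose $\sigma_k\in[\underline\sigma,1]$ and one of the three directions. Solve (3.1) at $(x_k,s_k)$.
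3. Choose $\alpha_k\in(0,1]$. Set $(x_{k+1},s_{k+1})=(x_k,s_k)+\alpha_k(\triangle x_k,\triangle s_k)$ and $\phi_{k+1}=(1-\alpha_k)\phi_k$. The choice must satisfy
$$(x_{k+1},s_{k+1})\in\mathcal N_{-\infty}(\gamma),\qquad \phi_{k+1}\mu_0\le\mu_{k+1}\le\mu_k.$$
4. Increase $k$ by one and return to Step 2.

The choices may depend on the instance in any way. In particular, the algorithm of [11] with these directions, this start and both step lengths equal to its $\bar\alpha_k$ is of this form.

**Theorem 3.3** *There is $\varepsilon=\varepsilon(\gamma,\underline\sigma,\rho)>0$ with the following property. Under (2.2), with probability at least $1-\exp(-r)$, every run of the algorithm above satisfies*

$$\operatorname{Trace}(x_k)\ge2\quad\text{and}\quad\langle s_k,x_k\rangle\ge2\qquad\text{for all }k\le\varepsilon\,\frac{r^{3/2}}m ,$$

*while the optimal value is $1$.*

**Theorem 3.4** *There are positive constants $\varepsilon$ and $C$, depending only on $\gamma$, with the following property. Consider polygonal paths in $\mathcal N_F(\gamma)$ that begin at gap $m/(r+1)$ and end at half that gap. Under (2.2), with probability at least $1-\exp(-r)$, the least number of segments of such a path lies between $\varepsilon r^{3/2}/m$ and $Cr^{3/2}/m$.*

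For fixed $m/r$, the exponent $1/2$ in Theorem 3.3 cannot be raised. To see this, take $\rho=1$, the NT direction, $\alpha_k=1$ and $\sigma_k=\sigma=1-c/\sqrt r$ with $c$ small. The first step gives $x_1=\sigma e+D$ and $s_1=e-D$, where $D=P(x^*-\sigma e)$ and $\|D\|_2\le C\sqrt p$. This pair is feasible and $\|x_1s_1-\sigma e\|_F\to0$ as $r\to\infty$. From there the run is the short-step method [13], which reaches gap $1$ in $O(\sqrt r\ln r)$ iterations.

### 3.3 The shape of a single point

Every iterate satisfies

$$Px=(1-\phi)Px^*+\phi\rho Pe,\qquad s\in\beta e+W,\qquad \beta=1+(\rho-1)\phi,\qquad \phi\rho^2\le\mu. \tag{3.2}$$

So does every strictly feasible pair, with $\phi=0$. For such a point we define

$$\kappa=\mu/\beta,\qquad \ell=\kappa/p,\qquad \bar x=x/\kappa,\qquad \bar s=s/\beta=e-Y,\qquad \bar z=z/\mu=\bar s^{1/2}\bar x\bar s^{1/2}.$$

Then $Y\in W$, and

$$P\bar x=\frac{1-\phi}{\ell}\,Y_*+\frac{\phi\rho}{\kappa}\,Pe,\qquad \phi\rho\le\kappa. \tag{3.3}$$

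The slow part of a run occurs where $\ell$ is of order one.

Fix a constant $K\ge2$. Call the point *regular* if $(1-\gamma)e\preceq\bar z\preceq Ke$ and $|Y|\le C$. For a regular point we truncate eigenvalues and set

$$\hat x=\min(\bar x,2K),\qquad \hat s=\max(\bar s,1/2),\qquad X=\kappa(\bar x-\hat x).$$

Thus $x=\kappa\hat x+X$ with $X\succeq0$. We write $h\approx h'$ when $\|h-h'\|_F\le C$. Two matrices of bounded spectral norm whose difference has bounded rank are related in this way.

**Lemma 3.5** *At a regular point, $\hat x$ and $\hat s$ have spectra in $[1/C,C]$. The ranks of $X$ and $\hat s-\bar s$ are at most the number of eigenvalues of $Y$ above $1/2$, which is at most $C$. Moreover $\hat s^{1/2}\hat x\hat s^{1/2}\approx\bar z$ and $\langle X,\bar s\rangle\le C\kappa$.*

*If $Z,D\in W$ satisfy $|Z|,|D|\le C$, and $E=\hat x-e-Z$, then*

$$\begin{aligned}\hat s^{-1}&=e+Y+Y^2+O(\sqrt p+\eta^2),\\ G_{\hat x,\hat s}D&=D+(Y+Z)\bullet D+O(\sqrt p+\eta^2+\eta|E|).\end{aligned} \tag{3.4}$$

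**Proof.** By (b), $\|\bar s\|_2\le C$, and $Y$ has at most $C$ eigenvalues above $1/2$. Since $(1-\gamma)\bar s^{-1}\preceq\bar x\preceq K\bar s^{-1}$, the statements on spectra and ranks follow. The matrices $\hat s^{1/2}\hat x\hat s^{1/2}$ and $\bar z$ are bounded and differ by bounded rank. The matrix $\bar s^{1/2}X\bar s^{1/2}$ has bounded rank and lies below $\kappa Ke$, which bounds $\langle X,\bar s\rangle$.

By (b) we have $\hat s\approx e-Y^\flat$, $\hat x\approx e+Z^\flat+E$ and $D\approx D^\flat$. Hence $\hat s^{-1}\approx(e-Y^\flat)^{-1}$, and Lemma 3.2 gives

$$\|G_{\hat x,\hat s}D-G_{e+Z^\flat,e-Y^\flat}D^\flat\|_F\le C(1+\eta\|E\|_F).$$

Expand $(e-Y^\flat)^{-1}$ and $G_{e+Z^\flat,e-Y^\flat}D^\flat$ through the quadratic terms. The remainders have spectral norm $O(\eta^3)$, so they are $O(\eta^3\sqrt{pr})=O(\eta^2)$ in $|\cdot|$. Removing the symbols $\flat$ from the retained terms costs $O(\sqrt p)$. □

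We call $Z\in W$ a *linear part* of a regular point if $|Z|\le C$ and $|P(\hat x-e-Z)|\le C\varepsilon\eta$. For a linear part, (3.3) and (d) give the balance equation

$$\ell Z+RX=Y_*+\Xi,\qquad |\Xi|\le C\ell\varepsilon,\qquad \|\Xi\|_2\le C\ell\varepsilon\eta. \tag{3.5}$$

Indeed, $\Xi=-\phi Y_*-\ell(1-\phi\rho/\kappa)Pe-\ell P(\hat x-e-Z)$, and $\phi\le p\ell$.

The next lemma compares $Y$ and $Z$ with multiples of $Y_*$.

**Lemma 3.6** *Let a regular point with $1/C\le\ell\le C$ have linear part $Z$. Let real numbers $\upsilon,\zeta$ satisfy*

$$|\upsilon|\le1,\qquad|\zeta|\le C,\qquad \ell\zeta\le1,\qquad(1-\upsilon)(1-\ell\zeta)=0, \tag{3.6}$$

*and put $\delta Y=Y-\upsilon Y_*$ and $\delta Z=Z-\zeta Y_*$.*

1. *We have $(\delta Y,\delta Z)\le C\varepsilon$.*
2. *If also $\ell\zeta\le1/2$ and $|\delta Y|,|\delta Z|\le C\sqrt\varepsilon$, then $X=\xi qq^T$ for a unit vector $q$, with*
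$$1/4\le\xi\le C,\qquad\|q-v\|\le C\sqrt\varepsilon,\qquad q^T\bar sq\le Cp,\qquad\|Yq-q\|\le C\sqrt p. \tag{3.7}$$

**Proof.** By Lemma 3.5 and (3.5), $\operatorname{Trace}(X)=\langle X,\bar s\rangle+(Y,RX)\le C$. Put $\xi_0=1-\ell\zeta\ge0$. Then (3.5) reads

$$\ell\,\delta Z+R(X-\xi_0x^*)=\Xi, \tag{3.8}$$

so that $\ell(\delta Y,\delta Z)=(\Xi,\delta Y)-\langle X-\xi_0x^*,\,Y-\upsilon Y_*\rangle$. Using (a), $Y\preceq e$ and $\xi_0\upsilon=\xi_0$, we have

$$\begin{aligned}\langle X,Y\rangle&\ge\operatorname{Trace}(X)-Cp,&\qquad\langle X,\upsilon Y_*\rangle&\le\operatorname{Trace}(X)+C\eta,\\ \langle\xi_0x^*,Y\rangle&\le\xi_0,&\langle\xi_0x^*,\upsilon Y_*\rangle&\ge\xi_0-C\eta.\end{aligned}$$

Combining these proves part 1.

In part 2 we have $\upsilon=1$, so $\|Y-x^*\|_2\le C\sqrt\varepsilon$. Thus $Y$ has only one eigenvalue above $1/2$, and $X$ has rank at most one. By (3.8), (a) and (b), $\|X-\xi_0x^*\|_2\le C\sqrt\varepsilon$, where $\xi_0\ge1/2$. This gives the first two bounds in (3.7). The third follows from $\langle X,\bar s\rangle\le Cp$, and the fourth from $\|\bar sq\|^2\le\|\bar s\|_2\,q^T\bar sq$. □

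Call a point as in part 2 *spiked*. Along a short chain of spiked points, $q$ hardly moves. This freezes one linear functional of $Y$ and of $\ell Z$.

**Lemma 3.7** *Let $(x_k,s_k)$, $0\le k\le J$, be spiked points, with $J\le2\varepsilon T$. Suppose that for each $k<J$ either $x_{k+1}\preceq Cx_k$ or $x_k\preceq Cx_{k+1}$. Then there are a linear functional $\psi$ with $|\psi(h)|\le2\|h\|_2$ and a number $\chi\ge\eta/C$ such that, for all $k$,*

$$\psi(Y_k)=-\chi+O(\varepsilon\eta),\qquad \ell_k\,\psi(Z_k-Y_k)=\psi(Y_*)+\chi\ell_k+O(\varepsilon\eta). \tag{3.9}$$

**Proof.** Suppose $x_{k+1}\preceq Cx_k$; the other case is symmetric. For a unit vector $w\perp q_k$,

$$\xi_{k+1}(w^Tq_{k+1})^2\le w^Tx_{k+1}w\le Cw^Tx_kw\le Cp.$$

Hence $\|q_{k+1}-q_k\|\le C\sqrt p$. With $q=q_0$, (2.3) gives $\|q_k-q\|\le C\varepsilon\eta$ for all $k$.

Put $H=R(qq^T)$. By (a), the matrices $H-qq^T$ and $Y_*-vv^T$ have spectral norm $O(\eta)$, and their difference has spectral norm $O(\eta\sqrt\varepsilon)$. Therefore

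$$(e-qq^T)Hq=(e-qq^T)(H-qq^T)q$$

is within $O(\eta\sqrt\varepsilon)$ of the vector in (e). Its length thus lies between $\eta/C$ and $C\eta$. Let $w$ be the unit vector in its direction, and define

$$\chi=\frac{w^THq}{q^THq},\qquad\psi(h)=w^Thq-\chi\,q^Thq.$$

Since $q^THq=1+O(\eta)$, the stated bounds on $\chi$ and $\psi$ hold.

By (3.7), $Y_kq=q+O(\varepsilon\eta)$, which gives the first relation. Next, $\psi(H)=0$ and $\|RX_k-\xi_kH\|_2\le C\varepsilon\eta$. Applying $\psi$ to (3.5) yields $\ell_k\psi(Z_k)=\psi(Y_*)+O(\varepsilon\eta)$, and the second relation follows. □

This is enough for the narrow neighborhood.

**Proof of Theorem 3.4.** The two gaps correspond to $\ell=1/2$ and $\ell=1/4$. We first show that every point of $\mathcal N_F(\gamma)$ with $1/4\le\ell\le1/2$ is spiked, with $K=2$ and $Z=Y$.

Work in an eigenbasis of $Y$, with eigenvalues $\lambda_i<1$. By feasibility,

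$$\frac1\ell\ge p\langle Y,\bar x\rangle=p\sum_i\lambda_i\bar z_{ii}+p\sum_i\frac{\lambda_i^2}{1-\lambda_i}\bar z_{ii}\ge-C\varepsilon|Y|+\frac{(1-\gamma)|Y|^2}{4(1+C\eta|Y|)}.$$

For the first sum we used (d) and $\|\bar z-e\|_F\le1$. In the second we kept only the eigenvalues of $Y^\flat$, and used $|Y^\flat|\ge|Y|/2$. Thus $|Y|^2\le C(1+\varepsilon|Y|)^2$. So $|Y|\le C$, and the point is regular.

Since $\bar z\approx e$, Lemma 3.5 gives $\hat x\approx\hat s^{-1}$. By (3.4) and (c), $Z=Y$ is a linear part. Part 1 of Lemma 3.6 with $\upsilon=\zeta=1$ gives $|Y-Y_*|^2\le C\varepsilon$. So the point is spiked.

*Lower bound.* Suppose a path has at most $\varepsilon T$ segments. By passing to a subpath, we may assume $1/4\le\ell\le1/2$ along it. The primal matrix at either end of a segment lies below twice the one at its midpoint. Lemma 3.7 therefore applies to the sequence of vertices and midpoints. As $Z=Y$, it gives $\psi(Y_*)+\chi\ell=O(\varepsilon\eta)$ at both $\ell=1/2$ and $\ell=1/4$. This contradicts $\chi\ge\eta/C$ when $\varepsilon$ is small.

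*Upper bound.* Consider the central path for $1/4\le\ell\le1/2$. By (3.5) and (a), $\|\ell Y+X-x^*\|_2\le C\eta$. Applying this matrix to $q$ gives $\|q-v\|\le C\eta$.

Let $D=-dY/d\ln\mu$ and $\tilde D=s^{-1/2}Ds^{-1/2}$. The derivative of $x=\mu s^{-1}$ is orthogonal to $D\in W$. Together with (3.7) and (b), this gives

$$\mu\|\tilde D\|_F^2=\langle D,x\rangle=v^TDv\le q^TDq+C\eta\|D\|_2\le C(p+\eta\sqrt p)\|\tilde D\|_F.$$

Hence $\|\tilde D\|_F\le CT$. So the dual path has length $O(T)$ in the Riemannian metric whose distance is $\|\ln(s^{-1/2}s's^{-1/2})\|_F$ [5, Chapter 6].

Cut it into $O(T/\delta)$ arcs of length at most $\delta$, and join consecutive central pairs by chords. After a congruence that sends one dual endpoint to $e$, every point of the chord satisfies $s=e+O(\delta)$ and $x=\mu(e+O(\delta))$ in the Frobenius norm. Here we used that $\mu$ is affine along a feasible segment. For a small constant $\delta$, the chords lie in $\mathcal N_F(\gamma)$. □

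### 3.4 Analysis of the iterates

In the wide neighborhood, $Z$ need not equal $Y$. We will show that the Newton steps make $\ell\,\psi(Z-Y)$ decay too quickly to be compatible with (3.9).

We drop the index $k$ where possible, and mark the next iterate with a plus sign. The wide neighborhood bounds $z$ only from below. The following lemma, proved in the appendix, supplies an upper bound.

**Lemma 3.8** *Every step satisfies*

$$\lambda_{\max}(z^+)\le(1-\alpha/2)\lambda_{\max}(z)+C\alpha\mu,$$

*with $C$ depending only on $\gamma$. If $z\preceq K\mu e$, then $x^+\preceq Cx$ and $s^+\preceq Cs$.*

Put

$$t=1-1/\beta,\qquad a=1-\alpha+\alpha t,\qquad\theta=1-\alpha+\alpha\sigma,\qquad\omega=\ell^+/\ell.$$

Then $0\le t\le(\rho-1)\phi$, $\ 1-\alpha t\ge1/\rho$, $\ 0\le a\le1$ and $\underline\sigma\le\theta\le1$. We can write $\triangle s=-ts-\beta D$ with $D\in W$. With $G=G_{\bar x,\bar s}$, the equations (3.1) give

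$$Y^+=Y+\frac{\alpha}{1-\alpha t}D, \tag{3.10}$$

$$\omega\,\bar x^+=a\bar x+\alpha\sigma\bar s^{-1}+\alpha GD, \tag{3.11}$$

$$PGD=Y_*/\ell-\sigma P\bar s^{-1}-tP\bar x. \tag{3.12}$$

Take the inner product of (3.11) with $\bar s=\bar s^++\alpha D/(1-\alpha t)$. This gives

$$\omega-a-\alpha\sigma=\frac{\alpha}{r\kappa}\Big\langle x-\frac{x^+}{1-\alpha t},\,D\Big\rangle .$$

By (3.2), the projection of the first argument onto $W$ is a combination of $Px^*$ and $Pe$ with coefficients $O(\phi)$. Both matrices have Frobenius norm $O(\sqrt{pr})$, and $\phi\le\kappa$. Hence

$$|\omega-a-\alpha\sigma|\le C\alpha|D|/\sqrt r. \tag{3.13}$$

In particular, $\omega\ge\underline\sigma/2$ whenever $|D|\le C$.

Define $Z_k\in W$ by

$$Z_0=0,\qquad(a+\alpha\sigma)Z^+=aZ+\alpha\sigma Y+\alpha D, \tag{3.14}$$

and put $E_k=\hat x_k-e-Z_k$.

**Lemma 3.9** *Let $k\le\varepsilon T$. Suppose that iterates $0,\dots,k$ are regular and that $|D_j|\le C$ for $j<k$. Then $Z_k$ is a linear part of iterate $k$, and $|E_k|\le C\eta$.*

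**Proof.** We have $a/(a+\alpha\sigma)\le1-\alpha\underline\sigma/2$. So (3.14) gives $|Z_j|\le C$ for $j\le k$.

Consider any of the first $k$ steps, and conjugate (3.11) by $\bar s^{1/2}$:

$$\omega\,\bar s^{1/2}\bar x^+\bar s^{1/2}=a\bar z+\alpha\sigma e+M_{\bar z}\big(\alpha\bar s^{-1/2}D\bar s^{-1/2}\big).$$

By Lemma 3.8 and (3.10), the three matrices $\bar s^{1/2}\bar x^+\bar s^{1/2}$, $\bar z$ and $\alpha\bar s^{-1/2}D\bar s^{-1/2}$ have bounded spectral norm. Replacing bars by hats keeps them bounded and changes each by a matrix of bounded rank. Apply Lemma 3.2, conjugate by $\hat s^{-1/2}$, and use (3.13). The result is

$$(a+\alpha\sigma)\hat x^+\approx a\hat x+\alpha\sigma\hat s^{-1}+\alpha G_{\hat x,\hat s}D.$$

Substituting (3.4) and subtracting (3.14), we obtain

$$(a+\alpha\sigma)E^+=aE+\alpha\big[\sigma Y^2+(Y+Z)\bullet D\big]+O(\sqrt p+\alpha\eta^2+\alpha\eta|E|).$$

By (c), the bracket is $O(\eta)$. Hence

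$$|E^+|\le(1-\alpha\underline\sigma/4)|E|+C\alpha\eta+C\sqrt p.$$

Since $E_0=0$, it follows that $|E_j|\le C\eta+Cj\sqrt p\le C\eta$ for $j\le k$.

Again by (c), the projection of the bracket onto $W$ is $O(\sqrt p)$. Hence

$$|PE^+|\le(1-\alpha\underline\sigma/2)|PE|+C\alpha\eta^2+C\sqrt p.$$

Therefore $|PE_k|\le C\eta^2+Ck\sqrt p\le C\varepsilon\eta$. □

We verify the hypotheses of this lemma in two stages. The first stage covers large $\ell$.

**Lemma 3.10** *There is a constant $\Lambda\ge2/\underline\sigma$, independent of $K$, with the following property. Let $k\le\varepsilon T$, and suppose that $\ell_j\ge\Lambda$ for all $j<k$. Then $|D_j|\le C$ for $j<k$, and*

$$|Y_k|+\|\bar x_k-e\|_2\le1/8.$$

*Moreover, $Z_k=Y_*/\ell_k+O(\varepsilon)$, and the component of $Y_k$ orthogonal to $Y_*$ is $O(\varepsilon)$.*

**Proof.** We have $\sum_j\alpha_jt_j\le(\rho-1)\sum_j\alpha_j\phi_j\le\rho-1$. Consequently, for nonnegative numbers $d_j$ and $B$,

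$$d_0=0,\quad d^+\le(1-\alpha\underline\sigma/4+\rho\alpha t)\,d+\alpha B\qquad\Longrightarrow\qquad d_j\le CB. \tag{3.15}$$

Let $d=|Y|+|\bar x-e|+\|\bar x-e\|_2$ and $B=1/\Lambda+\varepsilon$. Suppose that $d\le d_*$ at the current iterate, where $d_*\le1/8$ is a small constant. In both $|\cdot|$ and the spectral norm, Lemma 3.2 and (b) give

$$GD=D+O(d|D|),\qquad\bar s^{-1}=e+Y+O(d^2).$$

By (3.12), (3.3) and (d), it follows that $|D|\le C(d+B)$ and $|D+\sigma Y|\le C(B+d^2)$.

Insert these estimates in (3.10) and (3.11), and use (3.13). In both norms,

$$Y^+=\Big(1-\frac{\alpha\sigma}{1-\alpha t}\Big)Y+O(\alpha(B+d^2)),\qquad \bar x^+-e=\frac a\omega(\bar x-e)+O(\alpha(B+d^2)).$$

The first coefficient has modulus at most $1-\alpha\sigma+\rho\alpha t$. The second is at most $1-\alpha\underline\sigma/3$. If $d_*$ is small, the terms in $d^2$ can be absorbed, and (3.15) gives $d^+\le CB$. For large $\Lambda$ and small $\varepsilon$ this is at most $d_*$. By induction, the first two claims hold.

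The iterates up to $k$ are therefore regular, with $\hat x=\bar x$, $\hat s=\bar s$ and $X=0$. Lemma 3.9 applies, and (3.5) gives the formula for $Z_k$. By (3.4), $GD=D+O(\eta)$ and $P\bar s^{-1}=Y+O(\varepsilon)$. So (3.12) and (3.3) show that $D+\sigma Y$ is within $O(\varepsilon)$ of a multiple of $Y_*$. The last claim follows from (3.10) and (3.15). □

We now fix the remaining constants. Put

$$\nu=\tfrac12\,16^{-1/\underline\sigma},\qquad\ell_*=\nu\underline\sigma^3/96.$$

Let $N$ be the smaller of $\lfloor\varepsilon T\rfloor$ and the first index with $\ell_k<\ell_*$. Let $k_1$ be the first index with $\ell_k<\Lambda$, and suppose that $k_1\le N$.

For $k\ge k_1$ we have $p\ell_k\le\mu_k\le\mu_{k_1}\le\rho\Lambda p$. Also $z_{k_1}\preceq2\mu_{k_1}e$ by Lemma 3.10. The first part of Lemma 3.8 then gives $\lambda_{\max}(z_k)\le C\mu_{k_1}$. We can therefore fix $K$ so that

$$\bar z_k\preceq Ke\qquad\text{whenever }k\ge k_1\text{ and }\ell_k\ge\underline\sigma\ell_*/2. \tag{3.16}$$

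**Lemma 3.11** *For $k_1\le k\le N$, iterate $k$ is regular and has linear part $Z_k$. There are numbers $\upsilon_k,\zeta_k$ satisfying (3.6), with $|\zeta_k|\le3/\underline\sigma$, such that $|\delta Y_k|,|\delta Z_k|\le C\sqrt\varepsilon$.*

*For $k_1\le k<N$, the matrix $U=Z-Y$ satisfies*

$$\theta U^+=(1-\alpha)U+(1-\theta)(Y^+-Y)+O(p),\qquad\omega=\theta+O(\alpha\sqrt p). \tag{3.17}$$

*For $k_1\le i\le j\le N$,*

$$\frac{\ell_j}{2\ell_i}\le\prod_{k=i}^{j-1}\theta_k\le\frac{2\ell_j}{\ell_i},\qquad\sum_{k=i}^{j-1}(1-\theta_k)\le C. \tag{3.18}$$

**Proof.** Take $\zeta_{k_1}=1/\ell_{k_1}\le1$, and let $\upsilon_{k_1}Y_*$ be the orthogonal projection of $Y_{k_1}$ onto the line through $Y_*$. By Lemma 3.10, (3.6) holds at $k_1$ and both deviations are $O(\varepsilon)$.

We argue by induction. The hypothesis is that, at all indices from $k_1$ to $k<N$, (3.6) holds and

$$|\zeta-\upsilon|\le2/\underline\sigma,\qquad|\delta Y|\le1,\qquad|\delta Z|\le1,\qquad|E|\le1.$$

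All constants below are derived from these fixed bounds, so they do not grow with $k$.

*The next iterate is regular.* The hypothesis gives $|Y|\le3$ and $|Z|\le7/\underline\sigma$. By (3.16) the current iterate is regular, and Lemma 3.5 gives $|\bar z-e|\le C$. Put $\tilde D=\bar s^{-1/2}D\bar s^{-1/2}$, and take the inner product of (3.12) with $D$:

$$(1-\gamma)\|\tilde D\|_F^2\le\langle D,GD\rangle=\big\langle D,\ Y_*/\ell-(\sigma+t)P\bar x\big\rangle+\sigma\langle\tilde D,\bar z-e\rangle.$$

Since $\|D\|_F\le C\|\tilde D\|_F$ and $\ell\ge\ell_*$, we obtain $|D|\le C$. Hence $|Y^+|\le C$ and $\ell^+\ge\underline\sigma\ell_*/2$. By (3.16) the next iterate is regular. By Lemma 3.9 it has linear part $Z^+$, and $|E^+|\le C\eta\le1$.

In this range $t=O(p)$. So (3.10) and (3.14) give

$$\theta Z^+-Y^+=(1-\alpha)Z-(1-\alpha\sigma)Y+O(p), \tag{3.19}$$

which rearranges to the first relation in (3.17). The second relation is (3.13). Together with $N\sqrt p\le2\varepsilon\eta$ it gives the product bounds in (3.18) up to index $k+1$. The bound on the sum follows from $1-\theta\le-\ln\theta$.

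*The next scalars.* Put

$$B=(1-\alpha)\zeta-(1-\alpha\sigma)\upsilon,\qquad\upsilon^+=\min\{1,\ \theta/\ell^+-B\},\qquad\zeta^+=(B+\upsilon^+)/\theta.$$

Then $\ell^+\zeta^+\le1$, with equality unless $\upsilon^+=1$. By (3.17), $\omega\le\theta(1+\alpha)$, so

$$\theta/\ell^+\ge(1-\alpha)/\ell\ge(1-\alpha)\zeta.$$

Therefore $\upsilon^+\ge\min\{1,(1-\alpha\sigma)\upsilon\}\ge-1$. The scalars satisfy (3.19) without an error term, and hence

$$\theta(\zeta^+-\upsilon^+)=(1-\alpha)(\zeta-\upsilon)+(1-\theta)(\upsilon^+-\upsilon).$$

The right side has modulus at most $2(1-\alpha)/\underline\sigma+2\alpha\le2\theta/\underline\sigma$. So the conditions on the scalars persist, and $|\zeta^+|\le3/\underline\sigma$.

*The deviations.* Let $u=|\delta Z-\delta Y|$. Part 1 of Lemma 3.6 gives $|\delta Y|,|\delta Z|\le u+C\sqrt\varepsilon$. The deviations satisfy (3.19). Applying the same part at the next iterate, we get

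$$|\delta Y^+|\le|\theta\,\delta Z^+-\delta Y^+|+C\sqrt\varepsilon\le C(u+\sqrt\varepsilon).$$

The deviations also satisfy the first relation in (3.17). Since $1-\alpha\le\theta$, it follows that

$$u^+\le u+C(1-\theta)(u+\sqrt\varepsilon)+Cp.$$

Iterate this from $k_1$, using (3.18) and $Np\le\varepsilon$. We get $u^+\le C\sqrt\varepsilon$. Thus $|\delta Y^+|,|\delta Z^+|\le C\sqrt\varepsilon\le1$, which closes the induction. □

We can now prove the main theorem.

**Proof of Theorem 3.3.** Suppose that $\ell_N<\ell_*$. Let $i$ be the first index with $\ell_i<\underline\sigma/12$, and let $j$ be the first later index with $\ell_j<\nu\ell_i$. Each step multiplies $\ell$ by at least $\underline\sigma/2$. Hence $k_1\le i<j<N$ and $\ell_j\ge2\ell_*>2\ell_N$.

For $i\le k\le N$, (3.18) gives $\ell_k\le\underline\sigma/6$, so $\ell_k\zeta_k\le1/2$. By Lemma 3.11 these iterates are spiked, and by Lemma 3.8 they satisfy $x_{k+1}\preceq Cx_k$. Lemma 3.7 therefore applies. For $f_k=\ell_k\psi(U_k)$ it gives

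$$f_k=\psi(Y_*)+\chi\ell_k+O(\varepsilon\eta). \tag{3.20}$$

It also gives $\psi(Y^+-Y)=O(\varepsilon\eta)$. Applying $\psi$ to (3.17), we get

$$f^+=(1-\alpha)f+O\big((1-\theta)\varepsilon\eta+\sqrt p\big).$$

By (3.18) and (2.3), these errors sum to $O(\varepsilon\eta)$. With $\Pi=\prod_{k=i}^{j-1}(1-\alpha_k)$ and $\Pi'=\prod_{k=j}^{N-1}(1-\alpha_k)$, we obtain

$$f_j=\Pi f_i+O(\varepsilon\eta),\qquad f_N=\Pi'f_j+O(\varepsilon\eta). \tag{3.21}$$

Bernoulli's inequality gives $(1-\alpha)^{1-\underline\sigma}\le\theta$, and so $1-\alpha\le\theta^{1+\underline\sigma}$. By (3.18) and the choice of $\nu$,

$$\Pi\le(2\ell_j/\ell_i)^{1+\underline\sigma}\le\frac{\ell_j}{8\ell_i}.$$

From (3.20) and (3.21) we have $(1-\Pi)f_i=\chi(\ell_i-\ell_j)+O(\varepsilon\eta)$. Hence $|f_i|\le2\chi\ell_i+O(\varepsilon\eta)$, and then $|f_j|\le\chi\ell_j/4+O(\varepsilon\eta)$. Using the same two relations between $j$ and $N$, we find

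$$\frac{\chi\ell_j}2\le\chi(\ell_j-\ell_N)=(1-\Pi')f_j+O(\varepsilon\eta)\le\frac{\chi\ell_j}4+O(\varepsilon\eta).$$

So $\chi\ell_*\le C\varepsilon\eta$. This contradicts $\chi\ge\eta/C$ when $\varepsilon$ is small.

It follows that $\ell_k\ge\ell_*$ for all $k\le\varepsilon T$. For these $k$,

$$\langle s_k,x_k\rangle\ge rp\,\ell_*\ge\ell_*m/r\ge\ell_*/\varepsilon^2 .$$

Lemmas 3.10 and 3.11 give $|Y_k|\le3$, so $\|s_k\|_2\le7\rho$. Therefore $\operatorname{Trace}(x_k)\ge\ell_*/(7\rho\varepsilon^2)$. Both lower bounds are at least $2$ for small $\varepsilon$. The optimal value is $1$ by Lemma 3.1. □

## 4 Conclusion

Take Gaussian rank-one recovery with $m$ a large fixed multiple of $r$. With high probability, the wide-neighborhood NT, xs and sx methods of Section 3.2 need $\Omega(\sqrt r)$ iterations on it. In the feasible narrow neighborhood, one halving of the gap takes $\Theta(\sqrt r)$ segments. So the square root in the worst-case theory can appear on typical instances, and an average-case argument cannot remove it for these methods in this model.

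Theorem 3.3 does not cover different primal and dual step lengths, higher-order correctors, or centering parameters that tend to zero. Different step lengths, which [11] permits, are the most interesting of these. The proof of Lemma 3.8 does not apply to them, so the leading eigenvector may be able to turn faster. We do not know whether this gives a polynomial saving. We also do not know whether a fixed centering parameter forces more than order $\sqrt r$ iterations in this model.

## 5 Appendix

**Proof of Lemma 2.1.** We use three standard facts [15, Chapters 5, 7 and 9]. In them, $g$ is a standard Gaussian vector in $\mathcal J$, for which $\mathbb E\|g\|_2\le C\sqrt r$.

* A $1$-Lipschitz function of $g$ deviates from its mean by more than $\tau$ with probability at most $2\exp(-\tau^2/2)$.
* The singular values of $A$ lie within $C\sqrt m$ of $\sqrt n$, except with probability $2\exp(-m)$.
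* For a fixed subset $S$ of the unit sphere of $\mathcal J$, except with probability $2\exp(-\tau^2)$,
$$\sup_{h\in S}\big|\,\|Ah\|-\sqrt m\,\big|\le C\Big(\mathbb E\sup_{h\in S}|\langle g,h\rangle|+\tau\Big).$$

We use a bounded number of events. With suitable constants, each fails with probability $O(\exp(-2r))$. Since (2.2) forces $r$ to be large, the total is at most $\exp(-r)$.

For the unit matrices of rank at most $j$, the expectation in the third fact is at most $C\sqrt{jr}$. Since $\|Ph\|_F=\|(AA^*)^{-1/2}Ah\|$ and $\sqrt p\le\eta$, we get

$$\langle h,Rh\rangle^{1/2}=|Rh|=\big(1+O(\eta\sqrt j)\big)\|h\|_F\qquad(\operatorname{rank}h\le j). \tag{5.1}$$

We use this for $j=2$ and $j=\lceil\eta^{-2}\rceil$.

*(a)* Polarizing (5.1) with $j=2$ gives $|\langle uu^T,R(ww^T)\rangle-(u^Tw)^2|\le C\eta$ for all unit vectors $u,w$. Now sum over a spectral decomposition of $h$. The bounds on $|Y_*|$ are a case of (5.1).

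*(b)* For $Y\in W$ we have $|\langle Y,h\rangle|\le|Y||Rh|$. Taking $h=uu^T$ bounds $\|Y\|_2$. Next let $h$ be the part of $Y$ belonging to its $j=\lceil\eta^{-2}\rceil$ eigenvalues of largest modulus. Then $\|h\|_F^2=\langle Y,h\rangle\le C|Y|\|h\|_F$. The remaining eigenvalues have modulus at most $\|h\|_F/\sqrt j\le C\eta|Y|$. Put $Y^\flat=Y-h$.

*(c)* The first bound follows by writing $Y=Y^\flat+(Y-Y^\flat)$ and using (b).

For the second, let $y\in\mathbb R^m$ be a unit vector and put $g_y=\sum_iy_ig_i$. This is a standard Gaussian vector, and $\sqrt m/2\le|g_y|\le2\sqrt m$ for all such $y$. By (b), the eigenvalues of $g_y$ of modulus above $C_1\sqrt r$ have squares summing to $O(m)$, for a suitable constant $C_1$.

Let $\varphi(\tau)=\tau^3$ on $[-C_1\sqrt r,C_1\sqrt r]$, extended continuously by constants. Then

$$|\operatorname{Trace}(g_y^3)-\operatorname{Trace}\varphi(g_y)|\le Cm^{3/2}\le Cr^{3/2}\sqrt m.$$

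The function $\operatorname{Trace}\varphi(\cdot)$ is odd, so it has mean zero at $g_y$. It is $Cr^{3/2}$-Lipschitz in the Frobenius norm. Concentration and a union bound give $|\operatorname{Trace}(g_y^3)|\le Cr^{3/2}\sqrt m$ on a net of the unit sphere with small constant mesh and $\exp(O(m))$ points.

The trilinear form $\operatorname{Trace}(YY'Y'')$ is symmetric. By polarization, its norm is at most a constant times the maximum of the associated cubic form on such a net. Therefore, for $Y,Y',Y''\in W$,

$$|(Y'',Y\bullet Y')|\le C\,\frac{p\,r^{3/2}}{m}\,|Y||Y'||Y''|\le C\sqrt p\,|Y||Y'||Y''|.$$

Taking the supremum over $Y''$ proves (c).

*(d), (e)* Let $h$ be a fixed unit vector of $\mathcal J$. By rotation invariance,

$$Ph=\xi h+\sqrt{\xi(1-\xi)}\,u,$$

where $\xi=\|Ph\|_F^2$ and $u$ is uniform on the unit sphere of $h^\perp$. The second and third facts give $p/2\le\xi\le2p$.

For $h=e/\sqrt r$, the matrix $u$ is a normalized traceless Gaussian matrix. So $\|u\|_2\le C/\sqrt r$ with the required probability, which gives (d).

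For $h=x^*$, the number $\sqrt2\,\|uv\|$ is the length of the projection of $u$ onto the $(r-1)$-dimensional space $\{vw^T+wv^T:w\perp v\}$. This length is below $c\sqrt{r/n}$ with probability at most $(Cc)^{r-1}$. Take $c$ small. Then the vector in (e) has length at least $\sqrt{r/(pn)}/C=\eta/C$. □

**Proof of Lemma 3.8.** Put $g=1-\alpha/2\in[1/2,1]$. The assertions are unchanged when $x$ and $s$ are scaled by mutually inverse congruences.

*The NT direction.* Scale so that $x=s=u$, where $u^2$ has the spectrum of $z$. Then

$$x^++s^+=2gu+\alpha\sigma\mu u^{-1}\preceq Cu,$$

which gives $x^+\preceq Cx$ and $s^+\preceq Cs$. Let $2\tau$ be the largest eigenvalue of $x^++s^+$. Then $\tau^2\le g^2\lambda_{\max}(z)+C\alpha\mu$. Finally,

$$x^+\preceq2\tau e-s^+\preceq\tau^2(s^+)^{-1},$$

so $\lambda_{\max}(z^+)\le\tau^2$.

*The sx direction.* Scale so that $s=e$ and $x=z$, and write $S=s^+$. The Newton equation gives

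$$x^+=z\bullet(2ge-S)+\alpha\sigma\mu e. \tag{5.2}$$

The right side equals $z\bullet(2ge-S+\alpha\sigma\mu z^{-1})$. Since $x^+\succ0$, the Lyapunov lemma gives $S\preceq2ge+\alpha\sigma\mu z^{-1}\preceq Ce$. If $z\preceq K\mu e$, then (5.2) also gives $x^+\preceq C\mu e\preceq Cx$.

Split $\mathbb R^r$ into the spectral subspace of $S$ for the eigenvalues above $3g$ and its orthogonal complement. Denote the compressions to these two subspaces by subscripts $1$ and $2$. As $S$ is block diagonal, (5.2) holds in each block.

In the first block,

$$x_1^+=(S_1-2ge)\bullet\big(\alpha\sigma\mu(S_1-2ge)^{-1}-z_1\big).$$

The Lyapunov lemma gives $z_1\preceq2\alpha\mu e$. Hence $\|S_1^{1/2}x_1^+S_1^{1/2}\|_2\le C\alpha\mu$.

In the second block, take any vector $w$ and put $w'=(2ge-S_2)w$. Since $z_2\succeq0$,

$$4g\,w^Tz_2w'\le(gw+w')^Tz_2(gw+w')\le\lambda_{\max}(z)\,w^T(3ge-S_2)^2w\le4g^3\lambda_{\max}(z)\,w^TS_2^{-1}w.$$

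The last step uses $\tau(3g-\tau)^2\le4g^3$ on $[0,3g]$. Thus

$$\|S_2^{1/2}x_2^+S_2^{1/2}\|_2\le g^2\lambda_{\max}(z)+3\alpha\mu.$$

The norm of the positive semidefinite matrix $S^{1/2}x^+S^{1/2}$ is at most the sum of the norms of its two diagonal blocks. This proves the bound on $\lambda_{\max}(z^+)$.

*The xs direction.* Its complementarity equation is that of the sx direction with $x$ and $s$ exchanged, and the argument above used no other equation. □
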